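# A short proof of absolute continuity for guided Ornstein–Uhlenbeck diffusions of covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof that the Ornstein–Uhlenbeck process on covariance matrices with the Affine-Invariant metric, its bridge and its guided proposal have equivalent laws before the terminal time. This is the main theorem of Bui, Pokern and Dellaportas. The geometry reduces to the trace and determinant of a $2\times2$ matrix, and mean reversion makes the Girsanov density bounded. The likelihood ratios printed in the original theorem are incorrect. We prove this and obtain the correct ones, in closed form and under the same hypotheses.

## 1. Introduction

Bayesian inference for a discretely observed diffusion often proceeds by imputing the path between observations. Since the true bridge is rarely available, one simulates a process that is pulled towards the next observation and corrects it with a likelihood ratio. M. N. Bui, Y. Pokern & P. Dellaportas [2] developed this method for the Ornstein–Uhlenbeck (OU) process on the cone $\mathcal{SP}(n)$ of positive definite matrices with the Affine-Invariant (AI) metric. Their main theorem [2, Theorem 2] compares the laws of the process, the bridge and the guided proposal before the terminal time. Its proof uses horizontal lifts, Christoffel symbols and stochastic calculus on manifolds.

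Guiding goes back to J. M. C. Clark [3] and B. Delyon & Y. Hu [6]; see also [16]. On manifolds, the closest earlier work is that of J. Thompson [17, Sections 3–4], which builds on K. D. Elworthy & A. Truman [7] and treats Brownian motion with the same guiding term. It uses the frame bundle, Jacobi field comparison, an exponential moment estimate and Novikov's criterion. M. H. Jensen & S. Sommer [12] treat more general semimartingales, assuming non-explosion and appealing to Novikov's condition. X.-M. Li & J. Thompson [14] allow a drift with a different guiding term, again assuming non-explosion.

The shortest derivation of such likelihood ratios that we know is due to M. Corstanje et al. [4, Proposition 2.6], [5, Proposition 3.1], following Z. Palmowski & T. Rolski [15]. It takes the martingale property of the density as a hypothesis. To apply it here, one must still prove that property, exclude explosion and compute the integrand.

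We carry out all three tasks with one calculation. Let $\rho$ be half the squared distance to the target and let $L$ be the OU generator. A $2\times2$ determinant and trace give $L\rho$ exactly, and Jensen's inequality then gives
$$L\rho\le C .$$
This bound excludes explosion. It also makes the Girsanov density bounded, so the martingale property needs no further argument. No frame bundle, curvature tensor, comparison theorem or exponential moment estimate is used, and nothing has to be estimated for the guided process.

Several ingredients are borrowed. Removing the stochastic integral from Girsanov's density by Itô's formula is the device of [6, 7]. The Lyapunov test for explosion is R. Khasminskii's [13]. The value of $\Delta\rho$ is classical for symmetric spaces [10], although we derive it directly. Our contribution is the elementary route to the bound on $L\rho$ and its use to bound the density.

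**The statement needs a correction.** The equivalence of laws in [2, Theorem 2] is true, and we prove it for every dimension and all admissible parameters. The printed weights contain a sign error and omit a curvature term, so they cannot be proved as they stand (Proposition 1). Theorem 1 gives the same two identities with the correct weights. All references to [2] are to its arXiv text. Complete proofs are in the Supplementary Material.

## 2. Riemannian geometry of the AI metric

### 2.1 Preliminaries

Let $\mathcal S(n)$ be the space of symmetric $n\times n$ matrices, of dimension $d=n(n+1)/2$, and write $R\star S=RSR^T$. The AI metric is
$$g_P(S,S')=\operatorname{tr}(P^{-1}SP^{-1}S'),$$
so every congruence $P\mapsto R\star P$ with $R$ invertible is an isometry. The geodesics through $P$ are $\varepsilon\mapsto P^{1/2}\star e^{\varepsilon S}$ with $S\in\mathcal S(n)$, and
$$\operatorname{Log}_PQ=P^{1/2}\star\log(P^{-1/2}\star Q),\qquad d_{\rm AI}(P,Q)=\|\log(P^{-1/2}\star Q)\|_F ;$$
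see [1, Chapter 6]. Thus $d^2_{\rm AI}(P,Q)$ is the sum of the squared logarithms of the eigenvalues of $P^{-1}Q$.

Let $e_{ij}$ be the matrix units, and let $S_1,\dots,S_d$ list the matrices $e_{ii}$ and $(e_{ij}+e_{ji})/\sqrt2$ for $i<j$. The fields $E_k(P)=P^{1/2}\star S_k$ form an orthonormal frame. For a smooth function $u$, put $u_k(\varepsilon)=u(P^{1/2}\star e^{\varepsilon S_k})$. The gradient and Laplacian are
$$\nabla u(P)=\sum_{k=1}^d u_k'(0)\,E_k(P),\qquad \Delta u(P)=\sum_{k=1}^d u_k''(0). \tag{1}$$

### 2.2 The squared distance

Fix $V\in\mathcal{SP}(n)$ and set
$$\rho(P)=\tfrac12 d^2_{\rm AI}(P,V)=\tfrac12\|\log(V^{-1/2}\star P)\|_F^2 .$$
Since $\log:\mathcal{SP}(n)\to\mathcal S(n)$ is a diffeomorphism, $\rho$ is smooth and has compact sublevel sets. Let $e^{\lambda_1},\dots,e^{\lambda_n}$ be the eigenvalues of $P^{-1}V$. With the convention $0\coth0=1$, define
$$a_{ij}=\tfrac12|\lambda_i-\lambda_j|,\qquad \kappa(P)=\sum_{i<j}\big(a_{ij}\coth a_{ij}-1\big)\ \ge 0. \tag{2}$$

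**Lemma 1.** *We have $\nabla\rho(P)=-\operatorname{Log}_PV$, $\ |\nabla\rho|^2=2\rho$ and $\Delta\rho=d+\kappa$.*

## 3. Diffusions on $\mathcal{SP}(n)$

### 3.1 Overview

Since $\sum_kS_k^2=\frac{n+1}2I$, the chain rule turns (1) into
$$\Delta u=\sum_kD^2u[E_k,E_k]+\tfrac{n+1}2\,Du[P],$$
where $D$ is the ordinary derivative on $\mathcal S(n)$. The diffusion with generator $\frac{\sigma^2}2\Delta+b$ is therefore the solution of the ordinary Itô equation
$$\mathrm dX_s=\Big(b(s,X_s)+\frac{\sigma^2(n+1)}4X_s\Big)\mathrm ds+\sigma\sum_{k=1}^dE_k(X_s)\,\mathrm dB^k_s,\qquad X_0=U, \tag{3}$$
on the open set $\mathcal{SP}(n)\subset\mathcal S(n)$. Here $B$ is a standard Brownian motion in $\mathbb R^d$ under a probability $\Pr$.

Besides Itô's formula, we use three textbook facts.

* **(F1)** An Itô equation with smooth coefficients on an open subset of $\mathbb R^d$ has a solution up to its explosion time, the limit of the exit times from compact sets. The solution is Markov and is unique pathwise and in law [11, Chapter IV].
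* **(F2)** For a continuous adapted process $h$, the process $Z_s=\exp\big(\int_0^sh\cdot\mathrm dB-\frac12\int_0^s|h_r|^2\mathrm dr\big)$ is a local martingale. If it is a martingale on $[0,t]$, then $B_s-\int_0^sh_r\,\mathrm dr$ is a Brownian motion on $[0,t]$ under $Z_t\cdot\Pr$. This is Girsanov's theorem [11, Chapter IV].
* **(F3)** On a connected Riemannian manifold, the minimal diffusion generated by $\frac{\sigma^2}2(\Delta+\nabla\psi)$, with $\psi$ smooth, has a smooth, strictly positive transition density satisfying the Chapman–Kolmogorov equation [8], [9, Chapters 7–8].

Fact (F3) is needed only for the statements about the bridge.

### 3.2 The OU process

As in [2], let $\theta>0$, $\sigma>0$ and $M\in\mathcal{SP}(n)$. The OU process $X$ is the solution of (3) with $b(P)=\theta\operatorname{Log}_PM$. Its generator is
$$Lu(P)=\frac{\sigma^2}2\Delta u(P)+\theta\,g_P(\operatorname{Log}_PM,\nabla u).$$
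By (1) and Taylor's formula, this is the limiting generator of the exponential Euler–Maruyama scheme that specifies the process in [2, equation (14)].

**Lemma 2.** *Put $\beta=\theta\,d_{\rm AI}(M,V)+\sigma^2(n-1)/4$ and $C=\sigma^2d/2+n\beta^2/(4\theta)$. For every $P\in\mathcal{SP}(n)$,*
$$L\rho(P)=\frac{\sigma^2}2\big(d+\kappa(P)\big)-\theta\,g_P(\operatorname{Log}_PM,\operatorname{Log}_PV)\ \le\ C. \tag{4}$$

## 4. Guided proposals

### 4.1 Absolute continuity

Fix $T>0$. The guided proposal $X^\diamond$ is the solution of (3) with
$$b(s,P)=\theta\operatorname{Log}_PM+\frac{\operatorname{Log}_PV}{T-s},\qquad 0\le s<T. \tag{5}$$
Let $\mathbb P_t$, $\mathbb P_t^\diamond$ and $\mathbb P_t^*$ be the laws on $[0,t]$ of $X$, of $X^\diamond$ and of $X$ conditioned on $X_T=V$. Let $p$ be the transition density of $X$ with respect to Riemannian volume.

**Theorem 1.** *Let $n\ge1$, let $\theta,\sigma,T>0$ and let $M,U,V\in\mathcal{SP}(n)$. Neither $X$ nor $X^\diamond$ explodes before $T$. For every $t\in[0,T)$, the laws $\mathbb P_t$, $\mathbb P_t^\diamond$ and $\mathbb P_t^*$ are mutually absolutely continuous, with*
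$$\frac{\mathrm d\mathbb P_t}{\mathrm d\mathbb P_t^\diamond}(x)=\frac{e^{f(0,U)}}{e^{f(t,x_t)}}\,\exp\{\Phi(t,x)+\phi(t)\}, \tag{6}$$
$$\frac{\mathrm d\mathbb P_t^*}{\mathrm d\mathbb P_t^\diamond}(x)=\frac{p(t,x_t;T,V)}{e^{f(t,x_t)}}\,\frac{e^{f(0,U)}}{p(0,U;T,V)}\,\exp\{\Phi(t,x)+\phi(t)\}. \tag{7}$$
*Here $x$ denotes the path, and*
$$f(t,P)=-\frac{d^2_{\rm AI}(P,V)}{2\sigma^2(T-t)},\qquad \phi(t)=\frac d2\log\frac{T-t}T,$$
$$\Phi(t,x)=\int_0^t\Big\{\frac\theta{\sigma^2}\,g_{x_s}(\operatorname{Log}_{x_s}M,\operatorname{Log}_{x_s}V)-\frac{\kappa(x_s)}2\Big\}\frac{\mathrm ds}{T-s}. \tag{8}$$
*Moreover,*
$$\frac{\mathrm d\mathbb P_t^\diamond}{\mathrm d\mathbb P_t}\le e^{-f(0,U)}\Big(\frac T{T-t}\Big)^{C/\sigma^2}. \tag{9}$$

### 4.2 Comparison with the printed weights

In [2, Theorem 2], identities (6) and (7) appear with the same $f$, but with $\phi$ and $\Phi$ replaced by
$$\tilde\phi=\int_0^t\frac{\|\zeta_s\|_F^2}{2(T-s)}\,\mathrm ds,\qquad \tilde\Phi=\int_0^t g_{x_s}\Big(\frac\theta{\sigma^2}\operatorname{Log}_{x_s}M+\frac12W_s,\ \operatorname{Log}_{x_s}V\Big)\frac{\mathrm ds}{T-s}.$$
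The matrix $\zeta_s$ holds the coordinates of the horizontal lift of the path. The tangent vector $W_s$ is built from $\zeta$, its spatial derivatives and Christoffel symbols. A horizontal lift depends on the whole past of the path, so these spatial derivatives require interpretation. The next result uses only mild properties of $\zeta$ and $W$, and it plays no part in the proof of Theorem 1.

**Proposition 1.** *Let $\zeta_s$ and $W_s$ be any measurable adapted functionals of the path that are locally bounded in $s$ and do not involve $V$.*

1. *If $n\ge1$ and $U=V$, neither (6) nor (7) holds for all $t<T$ with $\tilde\Phi+\tilde\phi$ in place of $\Phi+\phi$.*
2. *If $n\ge2$, neither holds for all $V$ and all $t<T$ with $\tilde\Phi+\phi$ in place of $\Phi+\phi$.*

The first failure is a sign slip. For orthogonal $\zeta$ one has $\tilde\phi=-\phi$, and [2, Remark 1] uses the correct sign.

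The second comes from [2, Lemma 2], which asserts that the Hessian of $d^2_{\rm AI}(\cdot,V)$ is twice the identity. That would give $\Delta\rho=d$. However, for $n=2$, $P=I$ and $V=\operatorname{diag}(e,e^{-1})$, Lemma 1 gives $\Delta\rho=2+\coth1>3$.

**Remark 1.** One could instead read the equations of [2] as Itô equations in the matrix entries, omitting the term $\sigma^2(n+1)X_s/4$ from (3). The proof covers this reading too. The drift is still a gradient, because $P=\nabla\log\det P$. The function $L\rho$ gains $\frac{\sigma^2(n+1)}4\sum_i\lambda_i$, so it is still bounded above, with $\beta$ increased by $\sigma^2(n+1)/4$. Theorem 1 then holds with $-\frac{n+1}4\log\det(x_s^{-1}V)$ added inside the braces in (8). This addition is the Christoffel term of [2, Remark 1]. The term $\kappa$ is needed under both readings.

## 5. Discussion

The weight (8) is exact and involves no horizontal lift. Its curvature term uses only the eigenvalues of $x_s^{-1}V$, which are already computed when the guiding drift is evaluated.

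It matters that a one-sided bound on $L\rho$ is enough. The sufficient condition for the martingale property in [4, Proposition 2.2] would require $|L\rho|$ to be bounded, whereas (S1) below shows that $L\rho\to-\infty$ at infinity.

The bound relies on the hypothesis $\theta>0$ of [2]: mean reversion contributes a quadratic term, which dominates the linear growth of $\kappa$. For $\theta=0$, see [17]. The limit $t\uparrow T$ is not part of [2, Theorem 2], and we do not treat it.

## Supplementary material

Subsections S1 and S2 contain the whole proof of Theorem 1. Subsection S3 proves Proposition 1.

### S1. Calculations with the squared distance

Both lemmas concern a single point $P$, and both are invariant when the same congruence is applied to $P$, $V$ and $M$. Apply the congruence by $P^{-1/2}$, followed by an orthogonal one that diagonalises $P^{-1/2}\star V$. We may then assume that
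$$P=I,\qquad V=\operatorname{diag}(e^{\lambda_1},\dots,e^{\lambda_n}).$$
Now $g_P$ is the Frobenius product, $\operatorname{Log}_PV=\operatorname{diag}(\lambda_i)$ and $\operatorname{Log}_PM=\log M$.

**Proof of Lemma 1.** By (1), we need the first two derivatives at $\varepsilon=0$ of $\rho(e^{\varepsilon S_k})$. This function is half the sum of the squared logarithms of the eigenvalues of $e^{-\varepsilon S_k}V$.

If $S_k=e_{ii}$, the only change is that $\lambda_i$ becomes $\lambda_i-\varepsilon$. The two derivatives are $-\lambda_i$ and $1$.

If $S_k=(e_{ij}+e_{ji})/\sqrt2$, only the $\{i,j\}$ block changes. With $\eta=\varepsilon/\sqrt2$, it becomes
$$\begin{pmatrix}\cosh\eta&-\sinh\eta\\-\sinh\eta&\cosh\eta\end{pmatrix}\begin{pmatrix}e^{\lambda_i}&0\\0&e^{\lambda_j}\end{pmatrix}.$$
Write $m=(\lambda_i+\lambda_j)/2$ and $a=a_{ij}$. The block has determinant $e^{2m}$ and trace $2e^m\cosh a\cosh\eta$. Its eigenvalues are therefore $e^{m\pm\alpha}$, where $\alpha\ge0$ satisfies the hyperbolic Pythagorean relation
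$$\cosh\alpha=\cosh a\,\cosh\eta .$$
Hence $\rho(e^{\varepsilon S_k})=\alpha^2+\text{const}$. If $a>0$, then $\alpha=a+\frac{\varepsilon^2}4\coth a+O(\varepsilon^4)$. If $a=0$, then $\alpha^2=\varepsilon^2/2$. In both cases the two derivatives are $0$ and $a\coth a$.

Summing over $k$ gives $\nabla\rho=-\operatorname{diag}(\lambda_i)$, whose squared length is $2\rho$, and $\Delta\rho=n+\sum_{i<j}a_{ij}\coth a_{ij}=d+\kappa$. $\square$

**Proof of Lemma 2.** The equality in (4) follows from Lemma 1.

Put $c=d_{\rm AI}(M,V)$. The matrix $V^{-1/2}\star M$ and its inverse have all eigenvalues at most $e^c$, hence all diagonal entries at most $e^c$. That is,
$$M_{ii}\le e^{c+\lambda_i},\qquad (M^{-1})_{ii}\le e^{c-\lambda_i}.$$
For any $A\in\mathcal{SP}(n)$, the spectral theorem and the concavity of the logarithm give $(\log A)_{ii}\le\log A_{ii}$. Taking $A=M$ and $A=M^{-1}$ yields $|(\log M)_{ii}-\lambda_i|\le c$. Therefore
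$$g_P(\operatorname{Log}_PM,\operatorname{Log}_PV)=\sum_i\lambda_i(\log M)_{ii}\ge\sum_i\big(\lambda_i^2-c|\lambda_i|\big).$$
For $a>0$ we have $a\coth a=a+2a/(e^{2a}-1)\le a+1$, so $\kappa\le\sum_{i<j}a_{ij}\le\frac{n-1}2\sum_i|\lambda_i|$. Together these give
$$L\rho\le\frac{\sigma^2d}2+\sum_i\big(\beta|\lambda_i|-\theta\lambda_i^2\big)\le\frac{\sigma^2d}2+\frac{n\beta^2}{4\theta}=C. \tag{S1}$$
$\square$

### S2. Absolute continuity of the guided proposal

**Proof of Theorem 1.**

*Step 1: $X$ does not explode.* For $r>\rho(U)$, let $\tau_r$ be the first time that $\rho(X)$ reaches $r$. The set $\{\rho\le r\}$ is compact, so Itô's formula and (4) give, for every $t\ge0$,
$$r\Pr(\tau_r\le t)\le\mathbb E\,\rho(X_{t\wedge\tau_r})\le\rho(U)+Ct.$$
Explosion by time $t$ forces $\tau_r\le t$ for every $r$, so it has probability zero.

*Step 2: the Girsanov density is bounded.* Fix $t<T$ and recall that $f(s,\cdot)=-\rho/(\sigma^2(T-s))$. Put $h^k_s=\sigma\,(E_kf)(s,X_s)$. By Lemma 1,
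$$\sigma\sum_kh_s^kE_k(X_s)=\frac{\operatorname{Log}_{X_s}V}{T-s},\qquad \frac12|h_s|^2=\frac{\rho(X_s)}{\sigma^2(T-s)^2}=-\partial_sf(s,X_s). \tag{S2}$$
Itô's formula therefore reads
$$\mathrm df(s,X_s)=h_s\cdot\mathrm dB_s-\frac12|h_s|^2\,\mathrm ds-\frac{L\rho(X_s)}{\sigma^2(T-s)}\,\mathrm ds .$$
So the local martingale $Z$ of (F2) satisfies
$$\log Z_s=f(s,X_s)-f(0,U)+\int_0^s\frac{L\rho(X_r)}{\sigma^2(T-r)}\,\mathrm dr. \tag{S3}$$
Since $f\le0$ and $L\rho\le C$, we obtain
$$0<Z_s\le e^{-f(0,U)}\Big(\frac T{T-t}\Big)^{C/\sigma^2}\qquad(0\le s\le t).$$
A bounded local martingale is a martingale, so (F2) applies.

*Step 3: the guided law.* Under $Z_t\cdot\Pr$, the process $B_s-\int_0^sh_r\,\mathrm dr$ is a Brownian motion on $[0,t]$. By the first identity in (S2), $X$ solves (3) with the guided drift (5), driven by this Brownian motion. By Step 1, this solution does not explode on $[0,t]$. Uniqueness in law (F1) shows that $X^\diamond$ does not explode on $[0,t]$ either, and that $\mathbb P_t^\diamond$ is the law of $X$ under $Z_t\cdot\Pr$.

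By (S3), $Z_t$ is a strictly positive function of the path of $X$. Hence $\mathrm d\mathbb P_t^\diamond/\mathrm d\mathbb P_t=Z_t$, the two laws are equivalent, and (9) holds. By the equality in (4), the integral in (S3) at $s=t$ is $-\Phi(t,X)-\phi(t)$. Thus $1/Z_t$ is the right side of (6).

*Step 4: the bridge.* By Lemma 1 with $M$ in place of $V$, we have $L=\frac{\sigma^2}2(\Delta+\nabla\psi)$ for $\psi=-\theta\,d^2_{\rm AI}(\cdot,M)/\sigma^2$. So $p$ exists and is positive by (F3). For a bounded measurable functional $F$ of the path on $[0,t]$ and a Borel set $A$, the Markov property gives
$$\mathbb E\big[F\,\mathbf 1_A(X_T)\big]=\int_A\mathbb E\big[F\,p(t,X_t;T,v)\big]\operatorname{vol}(\mathrm dv).$$
The usual version of the conditional law, which is also the one used in [2], is therefore given by
$$\frac{\mathrm d\mathbb P_t^*}{\mathrm d\mathbb P_t}(x)=\frac{p(t,x_t;T,V)}{p(0,U;T,V)} .$$
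By the Chapman–Kolmogorov equation, this is a probability density for every $V$. It is strictly positive, so $\mathbb P_t^*$ and $\mathbb P_t$ are equivalent. Multiplying it by (6) gives (7). $\square$

### S3. Failure of the printed weights

**Proof of Proposition 1.** Radon–Nikodym derivatives are almost surely unique. Any exponent that can replace $\Phi+\phi$ in (6) or (7) for all $t<T$ must therefore agree with it almost surely, simultaneously for all rational $t<T$. By Theorem 1, the null sets may be taken under the law of $X$, which does not depend on $V$.

(1) The difference of the exponents is
$$(\tilde\Phi+\tilde\phi)-(\Phi+\phi)=\int_0^t\frac{\|\zeta_s\|_F^2+d+\kappa(X_s)+g_{X_s}(W_s,\operatorname{Log}_{X_s}V)}{2(T-s)}\,\mathrm ds .$$
If $U=V$, then $\operatorname{Log}_{X_s}V\to0$ as $s\downarrow0$, while $W_s$ stays bounded. The numerator thus exceeds $d/2$ for all small $s$. So on almost every path the difference is positive for all small $t>0$, a contradiction.

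(2) Suppose that $\tilde\Phi=\Phi$ almost surely for every $V$ and $t$. Then, for almost every path and almost every $s$,
$$g_{X_s}(W_s,\operatorname{Log}_{X_s}V)=-\kappa(X_s)$$
for all $V$ in a countable dense set, and by continuity for all $V$. Regard both sides as functions of the tangent vector $\xi=\operatorname{Log}_{X_s}V$. The left side is odd in $\xi$. By (2), the right side is even in $\xi$, and it is not identically zero when $n\ge2$. This is a contradiction. $\square$
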